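\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{rk}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\title[Optimal mixing time comparison]{On the optimal constant in the mixing time comparison of Metropolis-Hastings reversiblizations}
\author{Claude}
\date{Autonomous unpublished manuscript}

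\begin{abstract}
Let $M_1$ and $M_2$ be the two Metropolis-Hastings generators built from a proposal chain and a target $\mu$ on a finite set. Choi and Huang showed that the total variation mixing time of $M_2$ is at most $O(1/\mu_{min})$ times that of $M_1$. We determine the best factor for every target, up to universal constants. At accuracy $\epsilon\leq 1/4$ its order is $1+\Phi(\mu)/\log(1/\epsilon)$, where $\Phi(\mu)=\sum_k(\sqrt{m_k}-\sqrt{m_{k-1}})/(\sqrt{m_k}+\sqrt{m_{k-1}})$ and $m_k$ is the mass of the $k$ lightest states. When $\Phi(\mu)/\log(1/\epsilon)$ diverges, the best factor is asymptotic to it, provided that either $\epsilon\to0$, or $\epsilon$ is fixed and the $O(\Phi(\mu))$ lightest states contribute negligibly to the sum. We also show that for fixed $\epsilon$ the largest ratio of mixing time to relaxation time among $\mu$-reversible generators is asymptotic to $\Phi(\mu)$ whenever $\Phi(\mu)\to\infty$. Uniform and Gibbs targets are treated as examples.
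\end{abstract}

\maketitle

\section{Introduction}

This paper asks by how much the second Metropolis-Hastings (MH) generator $M_2$ can mix more slowly than the classical one $M_1$. The question comes from \cite{CH20}, who studied the continuous-time version of a construction of \cite{Choi20}; see \cite{CW23} for further reversiblizations. The comparison theorem of \citet[Theorem 4.1]{CH20} ranks $M_2$ above $M_1$ under six criteria. Five of these comparisons hold with constant one. The remaining one is
\begin{equation}\label{eq:CH}
t_{mix}(M_2,1/4)\leq C_\mu\, t_{mix}(M_1,1/4),
\end{equation}
and its proof gives $C_\mu$ of order $1/\mu_{min}$, where $\mu_{min}$ is the smallest mass of the target $\mu$.

Better constants can be read off from the literature. The spectral bounds of \cite{Al82} and \cite{DS91} give $C_\mu=1+\frac12\log_2(1/\mu_{min})$. \cite{Je13} bounds the mixing time of a reversible chain on $n$ states by $O(n)$ relaxation times, which leads to $C_\mu=O(n)$. In the other direction, \cite{DP13} discovered that bounded changes of conductances can change the order of the mixing time. The work closest to ours is \citet[Theorem 3]{HP18}. It constructs bounded degree graphs on $n$ vertices for which raising some conductances, or lumping some vertices, multiplies the mixing time by order $\log n$. This identifies the order of the loss for a particular sequence of nearly uniform measures, without its leading constant.

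We find the best constant in \eqref{eq:CH} for every target, up to universal factors, in terms of an explicit functional $\Phi(\mu)$. It can be far smaller than both $n$ and $\log(1/\mu_{min})$. We also find the leading constant in two asymptotic regimes. For example, for the uniform distribution on $n$ points the best constant in \eqref{eq:CH} is $(\frac18+o(1))\log_2 n$, a quarter of the spectral bound. Along the way, the leading term $\frac12\log(1/\mu_{min})$ in the classical bound on the ratio of mixing time to relaxation time is replaced by $\Phi(\mu)\leq1+\frac14\log(1/\mu_{min})$. This is asymptotically optimal for every sequence of targets with $\Phi(\mu)\to\infty$.

Section \ref{sec:prelim} introduces the generators and the functional $\Phi$. Section \ref{sec:exit} identifies $\Phi$ as the optimal constant in an inequality for exit times. The comparison theorems are stated and proved in Section \ref{sec:compare}, and Section \ref{sec:ex} works out two families of examples.

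\section{Metropolis-Hastings generators and the functional $\Phi$}\label{sec:prelim}

Throughout, $\mu$ is a strictly positive probability distribution on a set $\X$ with $n\geq2$ elements.

\begin{definition}[The two MH generators]
For a Markov generator $Q$ on $\X$ and $x\neq y$, put $Q^*(x,y)=\mu(y)Q(y,x)/\mu(x)$. The generators $M_1=M_1(Q,\mu)$ and $M_2=M_2(Q,\mu)$ have off-diagonal entries
$$M_1(x,y)=\min\{Q(x,y),Q^*(x,y)\},\qquad M_2(x,y)=\max\{Q(x,y),Q^*(x,y)\}.$$
\end{definition}

We write $\langle f,g\rangle=\sum_x\mu(x)f(x)g(x)$ and $\|f\|^2=\langle f,f\rangle$. A $\mu$-reversible generator $L$ is viewed as a network with vertex masses $\mu(x)$ and conductances $c(x,y)=\mu(x)L(x,y)$. Resistances are the reciprocals of conductances. The Dirichlet form is
$$\En_L(f,g)=\langle -Lf,g\rangle=\frac12\sum_{x\neq y}c(x,y)(f(x)-f(y))(g(x)-g(y)).$$
Both MH generators are $\mu$-reversible, and $\En_{M_1}(f,f)\leq\En_{M_2}(f,f)$ for all $f$. For an irreducible $\mu$-reversible $L$, with chain $(X_t)$ and semigroup $P_t=e^{tL}$, we use the following parameters.
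\begin{itemize}
\item (Mixing time) The distance $d_L(t)=\max_x\|P_t(x,\cdot)-\mu\|_{TV}$ is continuous and non-increasing, and $t_{mix}(L,\epsilon)=\inf\{t\geq0:d_L(t)<\epsilon\}$.
\item (Relaxation time) The spectral gap $\gamma(L)$ is the least non-zero eigenvalue of $-L$, and $t_{rel}(L)=1/\gamma(L)$.
\item (Hitting time) For $A\subseteq\X$, $\tau_A=\inf\{t\geq0:X_t\in A\}$.
\item (Dirichlet eigenvalue) For $\emptyset\neq D\subsetneq\X$, $\lambda(L,D)$ is the minimum of $\En_L(f,f)/\|f\|^2$ over $f\neq0$ vanishing outside $D$.
\end{itemize}

\begin{definition}[The functional $\Phi$]
For positive numbers $a=(a_1,\ldots,a_N)$ with partial sums $b_i=a_1+\dots+a_i$ and $b_0=0$, set
$$F(a)=\sum_{i=1}^N\frac{\sqrt{b_i}-\sqrt{b_{i-1}}}{\sqrt{b_i}+\sqrt{b_{i-1}}}=1+\sum_{i=2}^N\tanh\Big(\frac14\log\frac{b_i}{b_{i-1}}\Big).$$
Let $\mu_1\leq\dots\leq\mu_n$ be the masses of $\mu$, and put
$$m_k=\mu_1+\dots+\mu_k,\qquad S_k=F(\mu_1,\ldots,\mu_k),\qquad \Phi=\Phi(\mu)=S_n.$$
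We set $S_k=\Phi$ for $k>n$.
\end{definition}

By a formula of \cite{LW13}, $\Phi$ is the magnitude of the subset $\{\frac12\log m_k\}$ of the real line, although we shall not use this. The next two lemmas record the elementary facts that we need.

\begin{lemma}\label{lem:F}
\begin{enumerate}
\item\label{it:inc} For $1\leq i\leq j\leq n$,
$$\tanh\Big(\frac14\log\frac{m_j}{m_i}\Big)\leq S_j-S_i\leq\min\Big\{j-i,\ \frac14\log\frac{m_j}{m_i}\Big\}.$$
In particular $1\leq\Phi\leq\min\{n,1+\frac14\log(1/\mu_{min})\}$.
\item\label{it:del} Deleting an initial segment of $a$ does not decrease any of the remaining terms of $F(a)$.
\item\label{it:sort} Among the rearrangements of $a$, the non-decreasing one maximizes $F$.
\item\label{it:merge} If $U_1,\ldots,U_N\subseteq\X$ are disjoint and non-empty, then $F(\mu(U_1),\ldots,\mu(U_N))\leq\Phi$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $[0,\infty)$ the function $\tanh$ is increasing, concave and subadditive, and $\tanh x\leq\min\{1,x\}$. This gives item \eqref{it:inc}. Item \eqref{it:del} holds because subtracting the same amount from $b_i$ and $b_{i-1}$ increases their ratio.

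For item \eqref{it:sort}, suppose that $a_i>a_{i+1}$ and exchange these entries. Only terms $i$ and $i+1$ can change. If $i=1$, the first stays equal to $1$ and the second increases. If $i>1$, the sum of the two arguments of $\tanh$ is unchanged, and both new arguments are smaller than the old argument $\frac14\log(1+a_i/b_{i-1})$. By concavity $F$ does not decrease.

For item \eqref{it:merge}, list the masses of the states of $U_1$, then those of $U_2$, and so on, with the unused states last. By subadditivity, $F$ of this list is at least $F(\mu(U_1),\ldots,\mu(U_N))$. By item \eqref{it:sort} it is at most $\Phi$.
\end{proof}

\begin{lemma}\label{lem:std}
Let $L$ be irreducible and $\mu$-reversible, $t\geq0$, $\emptyset\neq D\subsetneq\X$ and $o\in\X$.
\begin{enumerate}
\item\label{it:gap} $e^{-\gamma(L)t}\leq2d_L(t)$.
\item\label{it:dir} $e^{-\lambda(L,D)t}\leq\max_x\Pb_x(\tau_{D^c}>t)\leq\mu(D)+d_L(t)$.
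\item\label{it:root} $d_L(t)\leq\max_x\Pb_x(\tau_o>t)+1-\mu(o)$.
\item\label{it:volt} Let $g$ be the voltage of the unit current from $x\neq o$ to $o$, with $g(o)=0$. Under $\Pb_x$ the mean time spent at $y$ before $\tau_o$ is $\mu(y)g(y)$. Moreover, $g(y)$ lies between $0$ and the effective resistance from $y$ to $o$.
\end{enumerate}
\end{lemma}

\begin{proof}
Items \eqref{it:gap} and \eqref{it:volt} are standard; see \citet[Chapters 3 and 4]{AF02}. The first inequality of item \eqref{it:dir} says that the spectral radius of the semigroup killed outside $D$ is at most its largest row sum. The second follows from $\Pb_x(\tau_{D^c}>t)\leq P_t(x,D)$. The spectral decomposition gives $P_s(o,o)\geq\mu(o)$ for all $s$, so $P_t(x,o)\geq\mu(o)\Pb_x(\tau_o\leq t)$. Item \eqref{it:root} follows because $\|P_t(x,\cdot)-\mu\|_{TV}\leq1-\min\{P_t(x,o),\mu(o)\}$.
\end{proof}

\section{Exit time interpretation of $\Phi$}\label{sec:exit}

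The result of this section says that the exponential moments of an exit time are at most those of a Gamma variable with shape parameter $\Phi$.

\begin{theorem}[Exit times]\label{thm:exit}
Let $\emptyset\neq D\subsetneq\X$, and let $\Phi_D\leq\Phi$ be the value of $F$ on the masses of the states of $D$ in non-decreasing order. For every irreducible $\mu$-reversible $L$, with $\lambda=\lambda(L,D)$ and $0\leq\theta<\lambda$,
$$\max_x\E_x e^{\theta\tau_{D^c}}\leq(1-\theta/\lambda)^{-\Phi_D},\qquad \max_x\E_x\tau_{D^c}\leq\Phi_D/\lambda .$$
For every $\mu$ and $D$, some $L$ attains equality in the second bound.
\end{theorem}

\begin{rk}
The second bound is a counterpart for finite chains of estimates for the Euclidean torsion function, such as \citet[Theorem 1.5]{Vo19}. The proof uses level sets to reduce to a birth-death chain. Identity \eqref{eq:det} below is the classical product formula for birth-death passage times \citep{Ke79}, which we verify directly.
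\end{rk}

The case of equality is also the building block of Section \ref{sec:compare}, so we describe it separately. Given $a=(a_1,\ldots,a_N)$, put
\begin{equation}\label{eq:h}
h_i=\frac1{\sqrt{b_i}+\sqrt{b_{i-1}}}\quad(1\leq i\leq N),\qquad h_{N+1}=0.
\end{equation}
Then $h$ is strictly decreasing, and
\begin{equation}\label{eq:hid}
\sum_{k\leq i}a_kh_k=\sqrt{b_i},\qquad \sum_{k\leq N}a_kh_k^2=F(a).
\end{equation}

\begin{lemma}[The extremal path]\label{lem:path}
Consider a path $1,\ldots,N+1$ in which vertex $i\leq N$ has mass $a_i$ and edge $\{i,i+1\}$ has resistance $r_i=(h_i-h_{i+1})/\sqrt{b_i}$. The Dirichlet eigenvalue of $\{1,\ldots,N\}$ is $1$, and
$$\E_1\tau_{N+1}=\sum_ir_ib_i=F(a),\qquad \sum_ir_i\leq1/a_1.$$
\end{lemma}

\begin{proof}
The voltage $h$ drives the current $\sqrt{b_i}$ through edge $\{i,i+1\}$. Hence $-a_iLh(i)=\sqrt{b_i}-\sqrt{b_{i-1}}=a_ih_i$ for $i\leq N$. A positive eigenfunction belongs to the least eigenvalue, which is therefore $1$. Lemma \ref{lem:std}\eqref{it:volt} gives $\E_1\tau_{N+1}=\sum r_ib_i$, and summation by parts turns this into $\sum h_i(\sqrt{b_i}-\sqrt{b_{i-1}})=F(a)$. Finally, $\sum r_i\leq h_1/\sqrt{b_1}=1/a_1$.
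\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exit}]
Let $0<\theta<\lambda$ and $u(x)=\E_xe^{\theta\tau_{D^c}}$. This function is finite, equals $1$ outside $D$, and satisfies $-Lu=\theta u$ on $D$. Label $D=\{1,\ldots,N\}$ so that $u_1\geq\dots\geq u_N\geq u_{N+1}:=1$. Let $\chi_i$ be the indicator of $\{1,\ldots,i\}$, and put
$$a_i=\mu(i),\qquad \Delta_i=u_i-u_{i+1},\qquad I_i=\En_L(u,\chi_i)=\theta\langle u,\chi_i\rangle>0.$$
On functions vanishing outside $D$, define the positive semidefinite operator
$$Gf=\sum_{i=1}^N\frac{\Delta_i}{I_i}\langle f,\chi_i\rangle\chi_i.$$
Since $u=1+\sum\Delta_i\chi_i$, the restriction of $u$ to $D$ solves $(I-\theta G)u=\one$.

First, we bound the eigenvalues of $G$. Write $Gf=\sum\Delta_iy_i\chi_i$ with $y_i=\langle f,\chi_i\rangle/I_i$. Fix two states and let $\nabla$ denote the difference of a function between them. The level sets are nested, so the numbers $\nabla\chi_i$ all lie in $\{0,1\}$ or all lie in $\{0,-1\}$. The Cauchy-Schwarz inequality gives
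$$(\nabla Gf)^2\leq\Big(\sum_i\Delta_i|\nabla\chi_i|\Big)\Big(\sum_i\Delta_iy_i^2|\nabla\chi_i|\Big)=\sum_i\Delta_iy_i^2\,\nabla u\,\nabla\chi_i.$$
Summing against the conductances, we obtain
$$\lambda\|Gf\|^2\leq\En_L(Gf,Gf)\leq\sum_i\Delta_iy_i^2I_i=\langle Gf,f\rangle.$$
Thus the eigenvalues $g_1,\ldots,g_N$ of $G$ lie in $[0,1/\lambda]$.

Next, we bound the trace. For $h$ as in \eqref{eq:h}, identity \eqref{eq:hid} gives $\langle h,\chi_i\rangle^2=b_i=\|\chi_i\|^2$ for every $i$. With Lemma \ref{lem:F}\eqref{it:sort}, this yields
$$\operatorname{tr}G=\sum_i\frac{\Delta_i}{I_i}\|\chi_i\|^2=\langle Gh,h\rangle\leq\frac{\|h\|^2}{\lambda}=\frac{F(a)}{\lambda}\leq\frac{\Phi_D}{\lambda}.$$

We now claim that
\begin{equation}\label{eq:det}
u_1=1/\det(I-\theta G).
\end{equation}
By Cramer's rule, we must show that replacing the first column of $I-\theta G$ by $\one$ gives a matrix of determinant $1$. For $i=1,\ldots,N-1$ in turn, subtract row $i+1$ from row $i$. The first column becomes $(0,\ldots,0,1)^T$. Since $Gf(i)-Gf(i+1)$ depends only on $f(1),\ldots,f(i)$, the complementary minor is lower triangular with $-1$ on its diagonal. The determinant is $(-1)^{N+1}(-1)^{N-1}=1$, as claimed.

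By convexity, $-\log(1-\theta g)\leq-\lambda g\log(1-\theta/\lambda)$ for $0\leq g\leq1/\lambda$. Therefore
$$\max_xu(x)=\prod_{k}(1-\theta g_k)^{-1}\leq(1-\theta/\lambda)^{-\lambda\operatorname{tr}G}\leq(1-\theta/\lambda)^{-\Phi_D}.$$
Letting $\theta\downarrow0$ gives the bound on the mean. For equality, arrange $D$ in order of non-decreasing mass along the path of Lemma \ref{lem:path}, end the path in $D^c$, and connect the states of $D^c$ among themselves.
\end{proof}

\section{Mixing time comparisons between $M_1$ and $M_2$}\label{sec:compare}

For $0<\epsilon\leq1/4$ we write $\ell=\log(1/\epsilon)$ and
$$C_\mu(\epsilon)=\sup_Q\frac{t_{mix}(M_2(Q,\mu),\epsilon)}{t_{mix}(M_1(Q,\mu),\epsilon)}.$$
The supremum runs over the proposals for which $M_1$ is irreducible; for the others the denominator is infinite. Thus $C_\mu(1/4)$ is the best constant in \eqref{eq:CH}. Our main result is the following.

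\begin{theorem}[Optimal comparison of $M_1$ and $M_2$]\label{thm:main}
Let $0<\epsilon\leq1/4$.
\begin{enumerate}
\item\label{it:all} (Every target) There is a universal constant $c>0$ such that, for every $\mu$,
$$c\Big(1+\frac{\Phi}{\ell}\Big)\leq C_\mu(\epsilon)\leq\Big(\sqrt{\frac{\Phi}{\ell}}+3\Big)^2.$$
\item\label{it:small} (Leading constant for small $\epsilon$) We have $C_\mu(\epsilon)=(1+o(1))\Phi/\ell$ along every sequence of pairs $(\mu,\epsilon)$ with $\epsilon\to0$ and $\Phi/\ell\to\infty$.
\item\label{it:fixed} (Leading constant for fixed $\epsilon$) For fixed $\epsilon$, we have $C_\mu(\epsilon)=(1+o(1))\Phi/\ell$ along every sequence of targets such that $\Phi\to\infty$ and
\begin{equation}\label{eq:light}
S_{\lfloor A\Phi\rfloor}=o(\Phi)\quad\text{for each fixed }A\geq1.
\end{equation}
\end{enumerate}
All three statements remain true if the supremum is restricted to proposals with $\mu Q=0$.
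\end{theorem}

In particular, \eqref{eq:CH} holds with a single constant for a family of targets if and only if $\Phi$ is bounded on that family. The same functional governs the comparison of mixing time with relaxation time.

\begin{theorem}[Optimal comparison of $t_{mix}$ and $t_{rel}$]\label{thm:rel}
For every irreducible $\mu$-reversible generator $L$ and $0<\epsilon\leq1/4$,
$$t_{mix}(L,\epsilon)\leq\big(\sqrt\Phi+2\sqrt\ell\big)^2\,t_{rel}(L).$$
For fixed $\epsilon$, along every sequence of targets with $\Phi\to\infty$, the supremum of $t_{mix}(L,\epsilon)/t_{rel}(L)$ over such $L$ is $(1+o(1))\Phi$.
\end{theorem}

\begin{rk}
The upper bound in Theorem \ref{thm:main} uses only reversibility and the ordering of the Dirichlet forms. When $\mu Q=0$, it therefore also applies to the pairs $(M_1,\bar Q)$ and $(\bar Q,M_2)$ of \citet[Theorem 4.2]{CH20}, where $\bar Q=(Q+Q^*)/2$.
\end{rk}

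\begin{rk}
We do not determine the leading constant for fixed $\epsilon$ when \eqref{eq:light} fails. Also, the proposals in our lower bounds have some very large rates, as \eqref{eq:CH} permits. The examples of \cite{HP18} have the additional feature of bounded degrees and bounded perturbations.
\end{rk}

We prove the upper bounds first, and then construct the chains that give the lower bounds.

\subsection{Proof of the upper bounds}

We pass from exit times to mixing by a maximal inequality, following the method of \cite{BHP17}.

\begin{lemma}\label{lem:upper}
Let $L$ be irreducible and $\mu$-reversible with spectral gap $\gamma$. Suppose that $\lambda(L,D)\geq\Lambda>0$ whenever $0<\mu(D)\leq\epsilon/(4\Phi)$. Then
$$t_{mix}(L,\epsilon)\leq\frac{\Phi+\sqrt{3\Phi\ell}+\frac32\ell}{\Lambda}+\frac{2\ell+\frac12\sqrt\Phi}{\gamma}.$$
\end{lemma}

\begin{proof}
Call the two summands $t$ and $s$. Since $\ell\geq\log4$ and $\sqrt\Phi\geq\log\Phi$, we have $\gamma s\geq1$ and $e^{-2\gamma s}\leq\epsilon^3/(4\Phi)$. Fix $A\subseteq\X$, and put $f=\one_A-\mu(A)$ and $f^*=\sup_{w\geq s}|P_wf|$. As $P_wf\to0$, we have pointwise
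$$(f^*)^2\leq2\int_s^\infty|P_wf|\,|LP_wf|\,dw.$$
For $w\geq1/\gamma$ the spectral theorem gives $\|P_wf\|\leq e^{-\gamma w}\|f\|$ and $\|LP_wf\|\leq\gamma e^{-\gamma w}\|f\|$. Hence $\|f^*\|^2\leq e^{-2\gamma s}\|f\|^2\leq\frac14e^{-2\gamma s}$, and $D=\{f^*\geq\epsilon/2\}$ has mass at most $\epsilon/(4\Phi)$.

Let $\rho=\sqrt{3\ell/\Phi}$ and $y=1+\rho+\rho^2/2$, so that $\Lambda t=\Phi y$ and $\log y\leq\rho$. Theorem \ref{thm:exit} with $\theta=\Lambda(1-1/y)$ gives
$$\Pb_x(\tau_{D^c}>t)\leq e^{-\Phi(y-1-\log y)}\leq e^{-3\ell/2}\leq\epsilon/2.$$
This bound is trivial if $D$ is empty. By the strong Markov property at $\tau_{D^c}$,
$$|P_{t+s}f(x)|\leq\Pb_x(\tau_{D^c}>t)+\max_{D^c}f^*<\epsilon.$$
As $A$ and $x$ are arbitrary, $d_L(t+s)<\epsilon$.
\end{proof}

For Theorem \ref{thm:main}, let $T=t_{mix}(M_1,\epsilon)$, so that $d_{M_1}(T)\leq\epsilon$. Lemma \ref{lem:std} and the ordering of the Dirichlet forms give $\gamma(M_2)T\geq\ell-\log2\geq\ell/2$. For $0<\mu(D)\leq\epsilon/(4\Phi)$ they also give
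$$\lambda(M_2,D)T\geq\ell-\frac1{4\Phi}\geq\ell\Big(1-\frac1{5\Phi}\Big)\geq\frac{\ell}{1+1/(4\Phi)},$$
where we used $\ell\geq5/4$ and $\Phi\geq1$. With $z=\Phi/\ell$, Lemma \ref{lem:upper} yields
$$\frac{t_{mix}(M_2,\epsilon)}{T}\leq\Big(z+\sqrt{3z}+\frac32\Big)\Big(1+\frac1{4\Phi}\Big)+4+\sqrt z\leq z+4\sqrt z+7\leq(\sqrt z+3)^2.$$
This proves the upper bounds in all three items.

For Theorem \ref{thm:rel}, a function vanishing outside $D$ has variance at least $(1-\mu(D))\|f\|^2$, so $\lambda(L,D)\geq\gamma(1-\mu(D))$. We may thus take $\Lambda=\gamma/(1+\frac1{15\Phi})$. Lemma \ref{lem:upper} then gives $\gamma\,t_{mix}(L,\epsilon)\leq\Phi+3\sqrt{\Phi\ell}+4\ell\leq(\sqrt\Phi+2\sqrt\ell)^2$. \qed

\subsection{From networks to proposal chains}

We shall use networks whose vertices are the sets of a partition of $\X$, the vertex $U$ having mass $\mu(U)$. To \emph{glue} vertices is to replace them by their union, adding the conductances of parallel edges and discarding loops.

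\begin{lemma}\label{lem:glue}
Let $\mathcal N$ be such a network, assumed connected, and let $\mathcal N'$ be obtained from it by gluing. Suppose that $\mathcal N'$ has at least two vertices and that each newly formed vertex contains at least three states. Then there are generators $Q_s$, $s>0$, with $\mu Q_s=0$ and $M_1(Q_s,\mu)$ irreducible, such that for each $t>0$, as $s\to\infty$,
$$d_{M_1(Q_s,\mu)}(t)\to d_{\mathcal N}(t),\qquad d_{M_2(Q_s,\mu)}(t)\to d_{\mathcal N'}(t),\qquad\gamma(M_2(Q_s,\mu))\to\gamma(\mathcal N').$$
\end{lemma}

\begin{proof}
We define three generators on $\X$. The generator $L$ carries the conductances of $\mathcal N$ between chosen representatives of its vertices. The generator $R$ has unit conductance between any two states in the same vertex of $\mathcal N$. Finally, order each newly formed vertex cyclically, and let $Z(x,y)=1/\mu(x)$ if $y$ is the successor of $x$, with no other jumps. Then $Q_s=L+s(R+Z)$ satisfies $\mu Q_s=0$. The cycles have length at least three, so $Z(x,y)Z^*(x,y)=0$ for $x\neq y$. Consequently
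$$M_1(Q_s,\mu)=L+sR,\qquad M_2(Q_s,\mu)=L+s(R+Z+Z^*).$$

Both are irreducible and have the form $L+sR'$, where $R'$ is reversible and its communicating classes are the vertices of $\mathcal N$ or $\mathcal N'$ respectively. Let $\Pi$ be the orthogonal projection onto $\ker R'$, the space of functions that are constant on these classes. On this space $\Pi L\Pi$ is the generator of the corresponding network. Block inversion gives
$$(I-L-sR')^{-1}\to(I-\Pi L\Pi)^{-1}\Pi.$$
These operators are self-adjoint with spectrum in $[0,1]$. Applying the continuous function $y\mapsto e^{t-t/y}$, extended by $0$ at $0$, we obtain $e^{t(L+sR')}\to e^{t\Pi L\Pi}\Pi$. The limit is the transition kernel of the network, spread over each vertex in proportion to $\mu$. It has the same total variation distance to equilibrium, and the same non-zero eigenvalues, as that kernel.
\end{proof}

\subsection{Construction of the extremal networks}\label{sec:construct}

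We build a tree that mixes quickly, but becomes a long series of extremal paths after gluing. The idea of rerouting the walk away from its shortcuts to a heavy set comes from \cite{DP13} and \cite{HP18}. The task here is to do this with prescribed masses, while losing only a small fraction of $\Phi$.

Fix $0<\delta\leq1/40$, and put
$$K=1+\frac2\delta,\qquad N=\Big\lceil\frac{2\log K}{\delta\tanh\delta}\Big\rceil,\qquad K_0=K,\qquad K_j=K^{v(j)+1}\quad(j\geq1),$$
where $2^{v(j)}$ is the largest power of $2$ dividing $j$. Throughout this subsection, $\Phi$ is assumed to exceed a threshold that depends only on $\delta$.

\medskip\noindent\textbf{Step 1: cells and blocks.}
Identify $\X$ with $\{1,\ldots,n\}$ so that state $k$ has mass $\mu_k$. Let
$$p=\max\{k:S_k\leq\delta\Phi\},\quad q_0=\min\{k:S_k\geq2\delta\Phi\},\quad q^*=\max\{k:S_k\leq(1-\delta)\Phi\}.$$
Lemma \ref{lem:F}\eqref{it:inc} gives
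\begin{equation}\label{eq:cuts}
\begin{gathered}
p\geq\lfloor\delta\Phi\rfloor,\qquad m_p\leq e^{-4\delta\Phi}m_{q_0},\qquad m_{q^*}\leq e^{-4\delta\Phi},\\
S_{q^*}-S_{q_0}\geq(1-3\delta)\Phi-2.
\end{gathered}
\end{equation}
Given $q_{j-1}$, set $k_0=q_{j-1}$. Let $k_1$ be the least index with $m_{k_1}\geq2K_{j-1}^2m_{k_0}$. For $2\leq i\leq N$, let $k_i$ be the least index with $m_{k_i}\geq e^{4\delta}m_{k_{i-1}}$. If these indices exist and $k_N\leq q^*$, then \emph{block} $j$ consists of the \emph{cells}
$$U_{j,i}=\{k_{i-1}+1,\ldots,k_i\},\qquad1\leq i\leq N,$$
and we set $q_j=k_N$. Otherwise we stop. Let $J$ be the number of blocks, and let $F_j=F(\mu(U_{j,1}),\ldots,\mu(U_{j,N}))$. We claim that
\begin{equation}\label{eq:budget}
2J\log K\leq\delta\Phi,\qquad\sum_{j=1}^JF_j\geq(1-6\delta)\Phi.
\end{equation}

Call $S_{k_i}-S_{k_{i-1}}$ the weight of the cell $U_{j,i}$. By Lemma \ref{lem:F}\eqref{it:inc}, every weight is at least $\tanh\delta$. Hence $JN\tanh\delta\leq\Phi$, which proves the first claim.

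For the second, treat the last state of each cell separately. The minimality of $k_1$ shows that $U_{j,1}$ has weight at most $1+\frac14\log(2K_{j-1}^2)\leq1+\log K_{j-1}$. For $i\geq2$, put
$$x=\frac14\log\frac{m_{k_i-1}}{m_{k_{i-1}}}<\delta,\qquad y=\frac14\log\frac{m_{k_i}}{m_{k_i-1}},\qquad\psi=\tanh(x+y).$$
Concavity gives $\tanh y\leq\psi-x(1-\psi^2)$, so the weight of $U_{j,i}$ is at most $x+\tanh y\leq(1+\delta)\psi$. By Lemma \ref{lem:F}\eqref{it:del}, $\psi$ is at most the $i$th term of $F_j$. Thus
$$S_{q_j}-S_{q_{j-1}}\leq(1+\delta)F_j+\log K_{j-1}.$$
The states $q_J+1,\ldots,q^*$ form at most $N$ cells, the last possibly incomplete, so the same estimates give $S_{q^*}-S_{q_J}\leq2N+\log K_J$. Since $\sum_{j=1}^Jv(j)\leq J$, we have $\sum_{j=0}^J\log K_j\leq(2J+1)\log K$. Summing and using \eqref{eq:cuts}, we find
$$(1-3\delta)\Phi-2\leq(1+\delta)\sum_jF_j+\delta\Phi+\log K+2N.$$
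This proves \eqref{eq:budget} for large $\Phi$.

\medskip\noindent\textbf{Step 2: the tree $\T$.}
A \emph{connector} is a two-element subset of $\{1,\ldots,p\}$. Since $p\geq2J$, we can choose disjoint connectors $z_1,\ldots,z_{J-1}$. All states outside the cells and the chosen connectors form the root $o=z_J$. By \eqref{eq:cuts},
\begin{equation}\label{eq:rootmass}
\mu(o)\geq1-e^{-4\delta\Phi}.
\end{equation}
The vertices of $\T$ are the cells and $z_1,\ldots,z_J$. Its edges are of two kinds.
\begin{itemize}
\item For $1\leq j\leq J$, the vertices $U_{j,1},\ldots,U_{j,N},z_j$ form the path of Lemma \ref{lem:path} with $a_i=\mu(U_{j,i})$.
\item For $1\leq j<J$, \emph{express edge} $j$ has conductance $K_jm_{q_j}$ and joins $z_j$ to $z_{j^+}$, where $j^+=\min\{j+2^{v(j)},J\}$.
\end{itemize}
The map $j\mapsto j+2^{v(j)}$ is that of the binary indexed tree of \cite{Fe94}. It strictly increases $v$.

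For an edge $\sigma$, let $r_\sigma$ be its resistance and $V_\sigma$ the set of vertices that it separates from $o$. Let $[x,o]$ be the set of edges on the path from $x$ to $o$. On a tree, Lemma \ref{lem:std}\eqref{it:volt} gives
\begin{equation}\label{eq:tree}
\Gamma f(x):=\E_x\int_0^{\tau_o}f(X_t)\,dt=\sum_{\sigma\in[x,o]}r_\sigma\sum_{y\in V_\sigma}\mu(y)f(y).
\end{equation}
If $\sigma$ is express edge $j$, then $V_\sigma$ involves only states in $\{1,\ldots,q_j\}$, so $r_\sigma\mu(V_\sigma)\leq1/K_j$. The express edges in $[x,o]$ have distinct values of $v(j)$. Hence
\begin{equation}\label{eq:express}
\sum_{\text{express }\sigma\in[x,o]}r_\sigma\mu(V_\sigma)\leq\frac1{K-1}=\frac\delta2.
\end{equation}

\medskip\noindent\textbf{Step 3: $\T$ reaches the root quickly.}
Let $\theta=1-\delta$. Put $u(x)=\E_xe^{\theta\tau_{z_j}}$ for $x$ in block $j$, and $u=1$ on the connectors. Each block has $N$ vertices and Dirichlet eigenvalue $1$, so Theorem \ref{thm:exit} gives $u\leq\delta^{-N}$. The Green operator $\Gamma_j$ of block $j$ killed at $z_j$ has norm $1$, and $u=\one+\theta\Gamma_ju$ on the block. Therefore the $\mu$-average of $u=(I-\theta\Gamma_j)^{-1}\one$ over the block is at most $1/\delta$.

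Apply \eqref{eq:tree} to $\theta u$. The block edges contribute $u(x)-1$. For an express edge, $V_\sigma$ consists of whole blocks and connectors, so by \eqref{eq:express} the express edges contribute at most $1/2$. Thus $\theta\Gamma u\leq u-\frac12$ away from $o$, that is, $\one+\theta\Gamma(2u)\leq2u$. Iterating this inequality, and using Kac's moment formula $\Gamma^k\one(x)=\E_x\tau_o^k/k!$, we obtain $\E_xe^{\theta\tau_o}\leq2u(x)$. Hence
\begin{equation}\label{eq:fast}
\max_x\Pb_x(\tau_o>t)\leq2\delta^{-N}e^{-(1-\delta)t}\qquad\text{in }\T.
\end{equation}
Letting $t\to\infty$ in Lemma \ref{lem:std}\eqref{it:dir}, we also get $\lambda(\T,\{o\}^c)\geq1-\delta$.

\medskip\noindent\textbf{Step 4: the glued network has a large mean hitting time.}
Form $\T'$ by gluing $z_j$ to $U_{j+1,1}$ for $1\leq j<J$, and call the resulting vertex $y_{j+1}$. Put $y_1=U_{1,1}$ and $y_{J+1}=o$. Block $j$ is now a path from $y_j$ to $y_{j+1}$. Gluing restricts the class of test functions, so
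\begin{equation}\label{eq:lam}
\lambda(\T',\{o\}^c)\geq1-\delta.
\end{equation}

Let $\alpha_j=\mu(U_{j,1})$. By construction, $\alpha_{j+1}\geq K_j^2m_{q_j}\geq2\alpha_j$ for $1\leq j<J$. By Lemma \ref{lem:path}, block $j$ has resistance at most $1/\alpha_j$. Let $g$ be the voltage of the unit current from $y_1$ to $o$. Lemma \ref{lem:std}\eqref{it:volt} gives $g\geq0$ and
$$g(y_{j+1})\leq\sum_{i=j+1}^J\frac1{\alpha_i}\leq\frac2{K_j^2m_{q_j}}.$$
So the current leaving $y_{j+1}$ through express edge $j$ is at most $2/K_j$.

Consider the set of vertices that contain the cells of blocks $1,\ldots,i$. The edges leaving it are the last edge of block $i$ and the express edges $j$ with $j<i\leq j^+$. There is at most one such $j$ for each value of $v(j)$. The net current through the cut is $1$, so the current along block $i$ is at least $1-2/(K-1)=1-\delta$. The voltage at a cell is therefore at least $1-\delta$ times the sum of the resistances from that cell to the end of its block. Lemma \ref{lem:path} and \eqref{eq:budget} now give
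\begin{equation}\label{eq:mean}
\E_{y_1}\tau_o=\sum_y\mu(y)g(y)\geq(1-\delta)\sum_jF_j\geq(1-7\delta)\Phi.
\end{equation}

\medskip\noindent\textbf{Step 5: the glued network mixes slowly.}
In this step we use only \eqref{eq:rootmass}, \eqref{eq:mean} and the bound $\lambda(\T',\{o\}^c)\geq1-2\delta$. Put $t_+=(1+4\delta)\Phi$ and $\kappa=(1-2\delta)\delta/(1+\delta)$. Theorem \ref{thm:exit} and Lemma \ref{lem:F}\eqref{it:merge} give
$$\E_{y_1}e^{\kappa\tau_o}\leq(1+\delta)^\Phi\leq e^{\delta\Phi}\leq e^{\kappa t_+}.$$
Thus $\E_{y_1}(\tau_o-t_+)^+\leq1/\kappa\leq\delta\Phi$. Together with \eqref{eq:mean}, this yields $\E_{y_1}(t_+-\tau_o)^+\leq12\delta\Phi$. By Markov's inequality, $\Pb_{y_1}(\tau_o\leq(1-20\delta)\Phi)\leq1/2$, and so
\begin{equation}\label{eq:slow}
d_{\T'}\big((1-20\delta)\Phi\big)\geq\mu(o)-\tfrac12>\tfrac14.
\end{equation}

\subsection{Proof of the lower bounds}

Every vertex formed by gluing contains a connector and a cell, hence at least three states. So Lemma \ref{lem:glue} applies, and all proposals obtained below satisfy $\mu Q=0$.

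First, we prove items \eqref{it:all} and \eqref{it:small} of Theorem \ref{thm:main}. Suppose that $\ell\leq2\delta\Phi$, and put $t_1=(\ell+\log(4\delta^{-N}))/(1-\delta)$. By Lemma \ref{lem:std}\eqref{it:root}, \eqref{eq:rootmass} and \eqref{eq:fast}, we have $d_\T(t_1)\leq\epsilon/2+\epsilon^2<\epsilon$. Lemma \ref{lem:glue} and \eqref{eq:slow} give
\begin{equation}\label{eq:lower}
C_\mu(\epsilon)\geq\frac{(1-20\delta)\Phi}{t_1}\geq\frac{(1-21\delta)\Phi}{\ell+\log(4\delta^{-N})}.
\end{equation}
Recall that $N$ depends only on $\delta$. Passing to the limit along the sequence and then letting $\delta\downarrow0$ proves item \eqref{it:small}. For item \eqref{it:all}, take $\delta=1/40$. Then \eqref{eq:lower} bounds $C_\mu(\epsilon)$ below by a universal multiple of $\Phi/\ell$ as soon as $\Phi/\ell$ exceeds a universal constant. The remaining range is covered by $C_\mu(\epsilon)\geq1$, which follows by taking $Q$ reversible.

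Next, we complete the proof of Theorem \ref{thm:rel}. The variance of a function $f$ is at most $\|f-f(o)\|^2$, so \eqref{eq:lam} gives $\gamma(\T')\geq1-\delta$. By \eqref{eq:slow} and Lemma \ref{lem:glue}, for large $s$ the generator $L=M_2(Q_s,\mu)$ satisfies
$$t_{mix}(L,\epsilon)/t_{rel}(L)\geq(1-2\delta)(1-20\delta)\Phi.$$
Since $\delta$ is arbitrary, the theorem follows.

Finally, we prove item \eqref{it:fixed} of Theorem \ref{thm:main}. To remove the prefactor in \eqref{eq:fast}, we split each block into parallel legs. Take $\delta$ so small that $2\sqrt\delta<\epsilon$. By \eqref{eq:light}, eventually $p\geq\lfloor N^2\Phi\rfloor\geq2JN^2$, so $JN^2$ disjoint connectors are available. Every cell $U$ has mass at least $4\delta m_{q_0}$, so for large $\Phi$ the bounds \eqref{eq:cuts} give
\begin{equation}\label{eq:tiny}
m_p\leq\tfrac\delta2\,\mu(U).
\end{equation}

Define a tree $\W$ by modifying each block $j$ of $\T$ as follows. Write $a_k=\mu(U_{j,k})$ and let $h$ be as in \eqref{eq:h}. Delete the edges of the block. For each $1\leq k\leq N$, add the leg
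$$U_{j,k}=w_{k,k},\ w_{k,k+1},\ \ldots,\ w_{k,N},\ w_{k,N+1}=z_j,$$
whose interior vertices are new connectors removed from the root. Give the edge $\{w_{k,i},w_{k,i+1}\}$ the resistance $(h_i-h_{i+1})/(a_kh_k)$, so that leg $k$ has total resistance $1/a_k$. In all, $J-1+JN(N-1)/2\leq JN^2$ connectors are used. Formulas \eqref{eq:rootmass}, \eqref{eq:tree} and \eqref{eq:express} remain valid for $\W$.

Start the chain at a vertex of leg $k$ of block $j$. Write $\tau_o=\xi+\eta$, where $\xi$ is the time spent at $U_{j,k}$ before $\tau_{z_j}$. If $U_{j,k}$ is not visited before $z_j$, then $\xi=0$. Conditionally on a visit, $\xi$ is exponential with mean $a_k\cdot(1/a_k)=1$. The mean time spent in the connectors of the leg before $\tau_{z_j}$ is at most $m_p/a_k\leq\delta/2$, by Lemma \ref{lem:std}\eqref{it:volt} and \eqref{eq:tiny}. Also $\E_{z_j}\tau_o\leq\delta/2$ by \eqref{eq:express}. Hence $\E\eta\leq\delta$, and from every vertex
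$$\Pb(\tau_o>t+\sqrt\delta)\leq e^{-t}+\sqrt\delta.$$
For large $\Phi$, Lemma \ref{lem:std}\eqref{it:root} and \eqref{eq:rootmass} then give $d_\W(t+\sqrt\delta)<e^{-t}+2\sqrt\delta$.

Form $\W'$ by gluing $z_j$ to $U_{j+1,1}$ as before and, within each block $j$, gluing $w_{k,i}$ to $U_{j,i}$ for all $k<i\leq N$. By \eqref{eq:hid}, the conductance between the $i$th and $(i+1)$th vertices of a block becomes
$$\sum_{k\leq i}\frac{a_kh_k}{h_i-h_{i+1}}=\frac{\sqrt{b_i}}{h_i-h_{i+1}}.$$
Thus $\W'$ has exactly the conductances of $\T'$. By \eqref{eq:tiny}, the masses of its non-root vertices are those of $\T'$ multiplied by factors in $[1,1+\delta]$. So the lower bound \eqref{eq:mean} holds for $\W'$, and \eqref{eq:lam} gives $\lambda(\W',\{o\}^c)\geq(1-\delta)/(1+\delta)\geq1-2\delta$. Step 5 therefore proves \eqref{eq:slow} for $\W'$. Applying Lemma \ref{lem:glue} to $\W$ and $\W'$, we conclude that eventually
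$$C_\mu(\epsilon)\geq\frac{(1-20\delta)\Phi}{\sqrt\delta-\log(\epsilon-2\sqrt\delta)}.$$
Letting $\delta\downarrow0$ finishes the proof. \qed

\section{Examples}\label{sec:ex}

In the first family of examples, Theorem \ref{thm:main} gives the leading constant in \eqref{eq:CH}. In the second, it improves the order of the bounds recalled in the introduction.

\subsection{Uniform targets and spin systems at fixed temperature}

\begin{proposition}\label{prop:spin}
Consider either the uniform distributions on $n\to\infty$ points, or targets on $\{-1,1\}^N$, $N\to\infty$, for which flipping one coordinate changes $\log\mu$ by at most a fixed $B>0$. Then
$$\Phi=\frac14\log\frac1{\mu_{min}}+O(1),\qquad C_\mu(1/4)=\Big(\frac18+o(1)\Big)\log_2\frac1{\mu_{min}}.$$
\end{proposition}

The second class contains the Ising models with bounded degrees, couplings and fields, at any fixed positive temperature.

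\begin{proof}
For $k\geq2$ put $x_k=\frac14\log(m_k/m_{k-1})\leq\mu_k/(4m_{k-1})$. Then $\sum x_k=\frac14\log(1/\mu_{min})$ and $0\leq x_k-\tanh x_k\leq x_k^3$. By Theorem \ref{thm:main}\eqref{it:fixed}, it suffices to check that $\sum x_k^3=O(1)$ and that \eqref{eq:light} holds. In the uniform case both follow from $x_k=O(1/k)$.

On the cube, if $\mu_k\leq e^B\mu_1$, then $m_{k-1}\geq(k-1)e^{-B}\mu_k$. Otherwise, move from state $k$ to state $1$ by single flips, and stop at the first state of mass less than $e^{-B}\mu_k$. Its mass is at least $e^{-2B}\mu_k$. Its $N$ neighbours therefore have masses in $[e^{-3B}\mu_k,\mu_k)$, and $m_{k-1}\geq Ne^{-3B}\mu_k$. In both cases $x_k=O(1/\min\{k,N\})$. Since $N\log2\leq\log(1/\mu_{min})\leq N(B+\log2)$, we get $\sum x_k^3=O(1)$. Thus $\Phi$ is of order $N$, and $S_{\lfloor A\Phi\rfloor}=O(\log N)$ for fixed $A$.
\end{proof}

\subsection{Gibbs targets at arbitrary temperature}

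\begin{proposition}\label{prop:gibbs}
Let $H:\X\to\mathbb R$ have level sets of sizes $n_1,\ldots,n_r$, and let $\mu_\beta$ be proportional to $e^{-\beta H}$. Up to universal multiplicative constants,
$$\sup_{\beta\geq0}C_{\mu_\beta}(1/4)\asymp\sum_{i=1}^r(1+\log n_i).$$
\end{proposition}

\begin{proof}
List the states by decreasing energy. By Lemma \ref{lem:F}\eqref{it:del}, a level set of size $n_i$ contributes at most
$$\sum_{k=1}^{n_i}\frac1{(\sqrt k+\sqrt{k-1})^2}\asymp1+\log n_i$$
to $\Phi(\mu_\beta)$. As $\beta\to\infty$, the states of higher energy become negligible relative to this level set, so its contribution converges to the displayed sum. Now apply Theorem \ref{thm:main}\eqref{it:all}.
\end{proof}

For instance, the Ising model with unit couplings and no field on a connected bounded degree graph with $N$ vertices has $O(N)$ energy levels. Hence \eqref{eq:CH} holds with a constant $O(N^2)$ at all temperatures. The bounds in terms of $\log(1/\mu_{min})$ and $n$ are of order $(1+\beta)N$ and $2^N$.

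\end{document}
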